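# Linear Estimation Is Bayes Optimal up to a Constant for Generalized Gaussian Image Models with 1/2 < p ≤ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gaussian Markov random field (GGMRF), with potential $|\Delta|^p$, was designed to improve on the linear estimates produced by Gaussian priors. We bound the improvement that is possible when the image is actually drawn from the model. Take $1\le p\le 2$, any neighborhoods, any nonnegative weights, and any linear measurements in additive Gaussian noise. Then no estimator has a mean squared error more than 3.25 dB below that of a linear estimate computed from a Gaussian prior with the same neighborhoods. At $p=1$ this bound cannot be lowered below 3.01 dB. The limitation extends beyond convex models: for $0<p\le2$, the largest possible gain is finite if and only if $p>1/2$. Dimension-free bounds also hold for the Huber and log cosh potentials, and for generalized Gaussian noise with exponent in $(1/2,2]$. The upper bounds follow from a reverse Cramér–Rao inequality for Gibbs distributions.

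## 1 Introduction

Bayesian image reconstruction requires a prior, and the simplest choice is a Gaussian Markov random field (MRF). With linear measurements and Gaussian noise it yields a linear estimate, which is cheap to compute but blurs edges. Bouman and Sauer [1] replaced the squared difference of neighboring pixels by $|\Delta|^p$ with $1\le p\le2$. The resulting GGMRF has a convex energy and no built-in edge threshold. The case $p=1$ is the total variation prior, and exponents below one have since been used to fit the gradient statistics of photographs [2].

These priors require nonlinear estimation, and it is natural to ask what is obtained in return. Bouman and Sauer left open how good the maximum *a posteriori* (MAP) estimate is once the prior is not Gaussian. Behind this lies a question about the model itself. If the GGMRF is the true distribution of the image, by how much can *any* estimator improve on a linear filter?

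Earlier work treats special cases. Lassas and Siltanen [3] showed that the one-dimensional total variation prior, scaled to have a nontrivial limit, becomes Gaussian as the grid is refined. Gribonval, Cevher and Davies [4] showed that independent Laplace coefficients are not compressible under random Gaussian measurements. Nikolova [5] showed that MAP estimates fail to follow their own priors. On the other hand, total variation penalties and Laplace priors beat linear and Gaussian methods by a power of the sample size over suitable deterministic classes [6, 7]. None of this excludes a large Bayes gain for a well-chosen neighborhood system or measurement geometry.

In this paper we exclude it. For $1\le p\le2$, nonnegative weights, and linear measurements in Gaussian noise, the gain in mean squared error is at most a factor of $2.113$. The bound holds separately for each pixel and each linear feature of the image, and gains arbitrarily close to $2$ occur at $p=1$. For $1/2<p<1$ the gain is still bounded by a constant depending only on $p$. For $p\le1/2$ it is unbounded. It is also unbounded over the full class of convex scalable priors characterized in [1]. Convexity is therefore neither necessary nor sufficient for the bound.

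The main step is to reverse the Cramér–Rao inequality $\Sigma\succeq J^{-1}$ between the covariance and the Fisher information of the prior. For independent coordinates this is a classical one-dimensional computation. For interacting fields, the Brascamp–Lieb inequality [8] leads to a constant of order $1/(p-1)$, and gives nothing for $p\le1$. Gaussian scale mixtures [9] have been used to study lattice gradient fields [10, 11]. Barthe and Klartag [12] used them for sections of $\ell_p$ balls, with constants that depend on the ratio of the number of terms to the dimension. We use the same representation, together with a moment identity that removes all dependence on the graph and its weights. To our knowledge the resulting inequality is new.

## 2 Statistical Framework

### 2.1 Gibbs Priors and Potential Functions

We write $Q\preceq Q'$ when $Q'-Q$ is positive semidefinite, and $G$ denotes a standard normal variable. A *field* is a random vector $X\in\mathbb R^N$ with density

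$$g(x)=\frac1z\exp\{-U(x)\},\qquad U(x)=\sum_{i=1}^m\rho_i(d_i^tx),\tag{1}$$

where the nonzero vectors $d_i$ span $\mathbb R^N$. We put $\Delta_i=d_i^tX$. A GGMRF with nonnegative weights is the case

$$U(x)=\sum_s a_s|x_s|^p+\sum_{\{s,r\}}b_{sr}|x_s-x_r|^p ,\tag{2}$$

with $U(x)>0$ for $x\neq0$. If all $a_s$ vanish on a connected graph, one pixel is fixed at zero. The form (1) also allows higher-order differences and redundant filter banks.

**Definition 1** *Let $0<p\le2$. A potential has order $p$ if $\rho(\Delta)=\int_0^{|\Delta|}r\,\omega(r)\,dr$, where $\omega$ is positive and nonincreasing on $(0,\infty)$ and $r^{2-p}\omega(r)$ is nondecreasing. A field has order $p$ if all its potentials do.*

The two monotonicity conditions say that for all $a,r>0$,

$$\min\{1,a^{p-2}\}\le\frac{\omega(ar)}{\omega(r)}\le\max\{1,a^{p-2}\}.\tag{3}$$

A potential of order $p$ also has every smaller order, and $b|\Delta|^p$ has order $p$. Order one means that $\rho$ is convex and $\rho'(r)/r$ is positive and nonincreasing. This includes the Huber function and $\log\cosh\Delta$, at any scale.

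**Definition 2** *A field is a scale mixture if, for each $i$, there is a probability measure $\pi_i$ on $(0,\infty)$ with*

$$e^{-\rho_i(\Delta)}=\int e^{-w\Delta^2/2}\,\pi_i(dw).\tag{4}$$

By Bernstein's theorem [13], (4) holds whenever $\omega_i(\sqrt{\cdot}\,)$ is completely monotone. This covers all positive multiples of $|\Delta|^p$, $\log\cosh\Delta$ and $\sqrt{1+\Delta^2}-1$. The Huber function does not satisfy (4).

### 2.2 Fisher Information and the Bayes Error

A field of order $p$ is symmetric and has moments of all orders. Its covariance and Fisher information are

$$\Sigma=E[XX^t],\qquad J=E[\nabla U(X)\nabla U(X)^t].$$

By (3), $|\rho_i'(r)|$ is at most a constant times $|r|^{p-1}+|r|$. Hence $J$ is finite when $p>1/2$.

Fisher information limits every estimator. The next lemma is a form of the van Trees inequality [14, 15].

**Lemma 1** *Let $(X,Y)$ have a joint density $h(x,y)$ whose weak gradient in $x$ is $-h\xi$, with $E\|\xi(X,Y)\|^2<\infty$. The variable $Y$ may be absent. Then $H=E[\xi\xi^t]$ is invertible. Let $\theta\ne0$ and $\tau^2=\theta^tH^{-1}\theta$. For every measurable $T$, the error $e=\theta^tX-T(Y)$ has an absolutely continuous density $f$, and*

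$$\int\frac{f'^2}{f}\le\frac1{\tau^2},\qquad \sup f\le\frac1{2\tau},\qquad E[e^2]\ge\tau^2 .$$

With $Y$ absent, this gives the Cramér–Rao inequality $\Sigma\succeq J^{-1}$. We also need the fact that $J$ is the precision matrix of a Gaussian MRF with the same cliques as $X$. Put $B_p=1+(2p-1)^{-1/2}$.

**Lemma 2** *Let $X$ have order $p\in(1/2,2]$, let $f_i$ be the density of $\Delta_i$, and let $\tau_i^2=d_i^tJ^{-1}d_i$. Then*

$$J=\sum_i j_i\,d_id_i^t,\qquad j_i=-\int\rho_i'f_i',\qquad 0<j_i\le B_p\,\omega_i(\tau_i).$$

Both lemmas are proved in Appendix A.

## 3 A Reverse Cramér–Rao Inequality

### 3.1 Convex Scale Mixtures

For a scale mixture, introduce weights $W=(W_1,\dots,W_m)$ such that the law of $(X,W)$ is proportional to

$$\exp\Big\{-\tfrac12\sum_iw_i(d_i^tx)^2\Big\}\,dx\,\prod_i\pi_i(dw_i).$$

Then $X$ has density (1). Given $W$, it is a centered Gaussian vector with covariance

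$$S=\Big(\sum_iW_id_id_i^t\Big)^{-1},$$

so $\Sigma=E[S]$. Define

$$s_i=(d_i^tSd_i)^{1/2},\qquad \psi_i(s)=E[G^2\omega_i(s|G|)],\qquad \Psi=\sum_i\psi_i(s_i)\,d_id_i^t .$$

The law of $W$ contains a determinant that couples all the weights. Nevertheless, three of its moments can be controlled with no knowledge of the vectors $d_i$.

**Lemma 3** *For a scale mixture of order $p\in(1/2,2]$, we have $E[\psi_i(s_i)]=j_i$ and*

$$E[\Psi]=J,\qquad E[\Psi S]=I,\qquad E[S\Psi S]\preceq\frac3{1+p}\,\Sigma .\tag{5}$$

The third relation is an equality for a GGMRF. It holds because, given $W$, the regression coefficient of $X$ on $\Delta_i$ does not depend on $W_i$. That one weight can therefore be integrated out exactly.

For $1\le p<2$ put

$$\eta_p=\frac{\pi(1-p/2)}{\sin(\pi p/2)}-1,$$

and put $\eta_2=0$. Let $C_p$ be the larger root of

$$(\gamma-1)^2=\eta_p\Big(\frac{3\gamma}{1+p}-1\Big).\tag{6}$$

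Thus $C_2=1$ and $C_1<2.113$.

**Theorem 1** *Every scale mixture of order $p\in[1,2]$ satisfies*

$$J^{-1}\preceq\Sigma\preceq C_p\,J^{-1}.$$

Such a field also has order one, so the constant $2.113$ is always valid. Lemma 3 and Theorem 1 are proved in Appendix B.

### 3.2 General Potentials

To remove both convexity and the mixture assumption, we compare $\Sigma$ and $J$ with a third matrix. For positive definite $Q$, let

$$F(Q)=\sum_i\omega_i\Big(\sqrt{d_i^tQ^{-1}d_i}\Big)\,d_id_i^t .\tag{7}$$

This map has a unique positive definite fixed point $L$, and its iterates converge to $L$ geometrically. For power potentials, (7) is the iteration of Cohen and Peng [16] for Lewis weights [17]. Extensions to other potentials appear in [18], and the same equation arises in variational Gaussian approximation [19]. We recall the contraction argument in Appendix C, where we also prove the following theorem.

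**Theorem 2** *Every field of order $p\in(1/2,2]$ satisfies*

$$32^{-2/p}L\preceq\Sigma^{-1}\preceq J\preceq B_p^{2/p}L .$$

*In particular, $\Sigma\preceq K_pJ^{-1}$ with $K_p=(32B_p)^{2/p}$.*

The constant $K_p$ is large, and we have not tried to optimize it. The theorem shows that a deterministic iteration gives the variance of every linear feature, up to a factor depending only on $p$. Geometrically, it says that for a subspace of $\ell_p^m$ with $1/2<p\le2$, the Lewis position is isotropic up to such a factor.

A limiting argument, given in Appendix D, covers isotropic total variation and group sparsity.

**Corollary 1** *Let $U(x)=\sum_c\|D_cx\|_2^p$ be a finite sum that is positive for $x\neq0$, where the $D_c$ are matrices and $1/2<p\le2$. The density proportional to $e^{-U}$ satisfies $\Sigma\preceq K_pJ^{-1}$. If $p\ge1$, it satisfies $\Sigma\preceq C_pJ^{-1}$.*

## 4 Statistical Reconstruction

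### 4.1 Linear Measurements

Let

$$Y=\mathbf AX+Z,$$

where $\mathbf A$ is any matrix and $Z$ is a field independent of $X$. Nondegenerate centered Gaussian noise is a scale mixture of order $2$. The generalized Gaussian noise of [1], with exponent $q\le2$, is a scale mixture of order $q$.

Let $J_X$ and $J_Z$ be the two information matrices, and define

$$\hat X_{\rm lin}=\arg\min_x\big\{(Y-\mathbf Ax)^tJ_Z(Y-\mathbf Ax)+x^tJ_Xx\big\}.\tag{8}$$

This estimate is linear in $Y$. By Lemma 2, it is the MAP estimate for a Gaussian model with the original cliques. The weights $j_i$ inherit every symmetry of the prior. For a 4-neighbor GGMRF with constant weights on a square torus, (8) therefore uses an ordinary homogeneous Gaussian MRF.

**Theorem 3** *Let $X$ and $Z$ be independent fields of order $p\in(1/2,2]$. Set $C=C_p$ if $p\ge1$ and both are scale mixtures, and $C=K_p$ otherwise. For $\theta\ne0$, let $\epsilon_\theta^2=E[(\theta^t(X-\hat X_{\rm lin}))^2]$.*

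*(a) Every estimator $\hat X(Y)$ satisfies*

$$\epsilon_\theta^2\le C\,E\big[(\theta^t(X-\hat X))^2\big].$$

*(b) Every estimator satisfies, for all $\delta>0$,*

$$P\big(|\theta^t(X-\hat X)|\le\delta\,\epsilon_\theta\big)\le\sqrt C\,\delta .$$

*(c) The posterior variance $V_\theta=\operatorname{Var}(\theta^tX\mid Y)$ satisfies*

$$E[V_\theta/\epsilon_\theta^2]\le1,\qquad E[\epsilon_\theta^2/V_\theta]\le C .$$

*With $C=K_p$, the same statements hold when $J_X$ and $J_Z$ in (8) are replaced by the fixed points $L_X$ and $L_Z$.*

The proof is in Appendix D. Summing (a) over the pixels bounds the total squared error.

Bouman and Sauer found squared error misleading on their phantom, and compared histograms of absolute error instead. Part (b) addresses that criterion: under the model, no method can concentrate its errors near zero on a scale much finer than the linear error. Part (c) says that the exact posterior error bars are usually comparable to those of the linear estimate, which do not depend on the data.

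### 4.2 Adaptive Tomographic Scans

One might hope to do better by choosing rays in response to the data, as in Bayesian experimental design with sparsity priors [19]. Let $a_1,\dots,a_M\in\mathbb R^N$ represent the available rays. At step $k=1,\dots,n$, a ray $r_k$ is chosen as a measurable function of the earlier data, and we observe

$$Y_k=a_{r_k}^tX+Z_k .$$

Here the $Z_k$ are standard normal, independent of each other and of $X$. Let $n_r$ be the expected number of uses of ray $r$. The *matching fixed scan* measures each ray with $n_r>0$ once, with independent Gaussian noise of variance $1/n_r$. If precision is proportional to dose, the two scans use the same total dose.

**Corollary 2** *Let $X$ and $C$ be as in Theorem 3. For every $\theta$, the estimate (8) of $\theta^tX$ from the matching fixed scan has mean squared error at most $C$ times that of any estimator based on the adaptive scan.*

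## 5 Limits of the Bound

Define the *gain* of a problem as the smallest value of $E\|X-\hat X\|_2^2$ over linear estimators, divided by its smallest value over all estimators. Let $\mathcal G(p)$ be the supremum of the gain over all GGMRFs (2), all matrices $\mathbf A$, and white Gaussian noise of any positive variance. For $p>1/2$ put

$$c_p=\frac{p^2\,\Gamma(3/p)\,\Gamma(2-1/p)}{\Gamma(1/p)^2}.$$

This is the product of the variance and the Fisher information of the scalar density proportional to $e^{-|r|^p}$.

**Theorem 4**

*(a) For $1/2<p\le2$, we have $c_p\le\mathcal G(p)\le K_p$. For $1\le p\le 2$, we also have $\mathcal G(p)\le C_p$.*

*(b) For $0<p\le1/2$, we have $\mathcal G(p)=\infty$.*

*(c) For each $p\ge1$, the gain is unbounded over priors proportional to $\exp\{-\|x\|^p\}$, where $\|\cdot\|$ is an arbitrary norm.*

The lower bounds come from classical location problems, and are proved in Appendix E. In decibels, the theorem gives the following ranges.

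| $p$ | $\mathcal G(p)$ is at least | $\mathcal G(p)$ is at most |
|---|---|---|
| 2 | 0 dB | 0 dB |
| 1.5 | 0.39 dB | 0.90 dB |
| 1.2 | 1.44 dB | 2.11 dB |
| 1 | 3.01 dB | 3.25 dB |

The MAP estimate can gain no more than this, but at a given pixel it can lose without limit. Let $1\le p<2$ and

$$U(x)=\tfrac12n^{1-p}|x_1|^p+\sum_{i=1}^n|x_{i+1}-x_i|^p,$$

and observe $Y=X_{n+1}$ exactly. Minimizing over the interior pixels leaves

$$n^{1-p}\big(\tfrac12|x_1|^p+|Y-x_1|^p\big).$$

The MAP estimate of $X_1$ is therefore $\kappa Y$ for a constant $\kappa\in[1/2,1]$. If $\nu$ is the variance of one increment, its mean squared error is at least $n\nu/4$. The constant estimate $0$ has mean squared error $2^{2/p}n^{2-2/p}\nu$. The ratio is at least $n^{2/p-1}/16$.

## 6 Conclusion

Under its own distribution, a GGMRF with $1/2<p\le2$ offers only a bounded advantage over linear reconstruction from linear measurements in Gaussian noise. Larger neighborhoods, learned filters and adaptive scans do not change this. In the convex range the advantage is at most 3.25 dB.

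This does not conflict with the good reconstructions of piecewise constant phantoms in [1], or with the rates in [6, 7], since those images are not drawn from the prior. It shows that large gains must come from a mismatch between the images and the model. If some method beats the best linear estimator by more than 3.25 dB on an ensemble, under linear measurements in Gaussian noise, then that ensemble is not of the form (2) for any $1\le p\le2$ or any nonnegative weights.

We have not determined the exact constants, and we conjecture that $\mathcal G(1)=2$. We have also treated only additive noise independent of the image. The exact Poisson likelihood of transmission tomography, and its quadratic approximation with data-dependent weights, are not covered.

## A Appendix

**Proof of Lemma 1:**

If $Hv=0$ for some $v\ne0$, then $h$ is constant in the direction $v$, which is impossible for a density. So $H$ is invertible.

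Put $v=H^{-1}\theta/\tau^2$. Then $\theta^tv=1$ and $E[(v^t\xi)^2]=\tau^{-2}$. For $\varphi\in C_c^\infty(\mathbb R)$, integration by parts in $x$ with $y$ fixed gives

$$E[\varphi'(e)]=E[\varphi(e)\,v^t\xi].$$

The distributional derivative of the law of $e$ is thus a finite measure, so this law has a density $f$. The same identity then shows that $f$ is absolutely continuous, with

$$f'(r)=-f(r)\,E[v^t\xi\mid e=r].$$

Jensen's inequality gives the first bound. The second follows from $2\sup f\le\int|f'|\le1/\tau$. If $E[e^2]<\infty$, the third follows from $1=-\int rf'(r)\,dr\le (E[e^2])^{1/2}/\tau$.

**Proof of Lemma 2:**

By Lemma 1, $f_i$ is absolutely continuous. For $\varphi\in C_c^\infty(\mathbb R)$,

$$E[\varphi(\Delta_i)\nabla U]=d_i\,E[\varphi'(\Delta_i)]=-d_i\int\varphi f_i' .$$

Hence $E[\nabla U\mid\Delta_i]=-d_i\,f_i'(\Delta_i)/f_i(\Delta_i)$. Both $\nabla U$ and $\rho_i'(\Delta_i)$ are square integrable, so

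$$J=\sum_iE[\nabla U\,\rho_i'(\Delta_i)]\,d_i^t=\sum_ij_i\,d_id_i^t .$$

Each $e^{-\rho_k}$ is a mixture of indicators of bounded symmetric intervals. Therefore $g$ is a mixture of uniform distributions on symmetric convex bodies. Marginals of log-concave densities are log-concave [20], so $f_i$ is even and nonincreasing on $(0,\infty)$. It follows that

$$j_i=\int|\rho_i'|\,|f_i'|>0,\qquad \int|r|\,|f_i'(r)|\,dr=1 .$$

Drop the index $i$. By (3),

$$|\rho'(r)|\le\omega(\tau)\big(|r|+\tau^{2-p}|r|^{p-1}\mathbf 1_{|r|<\tau}\big).$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$\int_{-\tau}^{\tau}|r|^{p-1}|f'|\le\Big(\int\frac{f'^2}f\Big)^{1/2}\Big(\sup f\cdot\frac{2\tau^{2p-1}}{2p-1}\Big)^{1/2}\le\frac{\tau^{p-2}}{\sqrt{2p-1}} .$$

Together these give $j\le B_p\,\omega(\tau)$.

## B Appendix

**Proof of Lemma 3:**

We use two conditional laws. Given $W$, the variable $\Delta_i$ is $N(0,s_i^2)$. Given $X$, the weights are independent, and differentiating (4) gives

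$$E[W_i\mid X]=\omega_i(|\Delta_i|)\quad\text{almost surely.}\tag{9}$$

Write $\psi_i$ for $\psi_i(s_i)$.

a) Let $\phi_s$ be the $N(0,s^2)$ density. Then $f_i=E[\phi_{s_i}]$, and $-f_i'(r)=E[r s_i^{-2}\phi_{s_i}(r)]$ for $r\ne0$. By Tonelli's theorem,

$$j_i=E\int\omega_i(|r|)\,\frac{r^2}{s_i^2}\,\phi_{s_i}(r)\,dr=E[\psi_i].$$

Lemma 2 now gives $E[\Psi]=J$.

b) Fix $\theta$, and put $u_i=d_i^tS\theta$ and $\beta_i=u_i/s_i^2$. Gaussian regression gives $E[\theta^tX\mid W,\Delta_i]=\beta_i\Delta_i$. Hence

$$E[\rho_i'(\Delta_i)\,\theta^tX\mid W]=\beta_is_i^2\psi_i=u_i\psi_i .$$

Integration by parts gives $E[\nabla U\,\theta^tX]=\theta$. Thus $\sum_id_i\,E[\psi_iu_i]=\theta$, which says that $E[\Psi S]=I$.

c) By the Sherman–Morrison formula, changing $W_i$ alone multiplies the vector $Sd_i$ by a positive scalar. Therefore

$$\beta_i=\frac{\theta^tSd_i}{d_i^tSd_i}$$

is a function of $(W_k)_{k\ne i}$ only. Since $S=S\big(\sum_iW_id_id_i^t\big)S$, we obtain

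$$\begin{aligned}
\theta^t\Sigma\theta&=\sum_iE[\beta_i^2\,W_i\,s_i^4]\\
&=\frac13\sum_iE[\beta_i^2\,W_i\,\Delta_i^4]\\
&=\frac13\sum_iE[\beta_i^2\,\omega_i(|\Delta_i|)\,\Delta_i^4]\\
&=\frac13\sum_iE[u_i^2\,\chi_i(s_i)],
\end{aligned}$$

where $\chi_i(s)=E[G^4\omega_i(s|G|)]$. The second and fourth lines follow by conditioning on $W$. The third follows by conditioning on $X$ and $(W_k)_{k\ne i}$ and using (9). All integrands are nonnegative.

Reweight the law of $G$ by $|G|^p$. Under the new law, $G^2$ has mean $1+p$. Both $G^2$ and $|G|^{2-p}\omega_i(s|G|)$ are nondecreasing in $|G|$, so they are nonnegatively correlated. This means that $\chi_i(s)\ge(1+p)\psi_i(s)$, with equality for $\rho_i=b|\Delta|^p$. Consequently

$$\sum_iE[\psi_iu_i^2]\le\frac3{1+p}\,\theta^t\Sigma\theta ,\tag{10}$$

which is the third relation in (5).

**Proof of Theorem 1:**

a) We first show that

$$E[\psi_i]\,E[1/\psi_i]\le1+\eta_p .\tag{11}$$

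The function $s\mapsto\psi_i(s)$ inherits (3) from $\omega_i$. Let $s_i'$ be an independent copy of $s_i$, and put $a=2-p\in[0,1]$. Then

$$E[\psi_i]E[1/\psi_i]=E\cosh\Big(\log\frac{\psi_i(s_i)}{\psi_i(s_i')}\Big)\le E\cosh\Big(a\log\frac{s_i}{s_i'}\Big)=E[s_i^a]\,E[s_i^{-a}].$$

Since $p\ge1$, the density $g$ is log-concave, and so is $f_i$. Borell's theorem [21] states that, for an integrable log-concave function $f$ on $(0,\infty)$, the function

$$b\mapsto\frac1{\Gamma(1+b)}\int_0^\infty r^bf(r)\,dr$$

is log-concave on $(-1,\infty)$. For $0\le b<1$ it follows that

$$E|\Delta_i|^b\;E|\Delta_i|^{-b}\le\Gamma(1+b)\Gamma(1-b).$$

Now $E|\Delta_i|^{\pm b}=E|G|^{\pm b}\,E[s_i^{\pm b}]$, and $E|G|^b=2^{-b/2}\,\Gamma(1+b)/\Gamma(1+b/2)$ for $b>-1$. Hence, for $0<b<1$,

$$E[s_i^b]\,E[s_i^{-b}]\le\Gamma(1+b/2)\,\Gamma(1-b/2)=\frac{\pi b/2}{\sin(\pi b/2)} .$$

Fatou's lemma extends this to $b=1$. Taking $b=a$ proves (11), the case $a=0$ being trivial.

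b) Let $\gamma$ be the largest eigenvalue of $J\Sigma$. Choose an eigenvector $\theta$ with $\theta^tJ^{-1}\theta=1$, and put $v=J^{-1}\theta$ and $v_i=d_i^tv$. Then $\Sigma\theta=\gamma v$, so

$$E[u_i]=\gamma v_i,\qquad\theta^t\Sigma\theta=\gamma,\qquad\sum_ij_iv_i^2=1,\qquad\sum_iv_iE[\psi_iu_i]=1 .$$

The last equation uses $E[\Psi S]=I$. Since $E[\psi_i]=j_i$, these equations give

$$\gamma-1=\sum_iE\big[v_i\,(j_i-\psi_i)\,(u_i-v_i)\big].$$

By the Cauchy–Schwarz inequality,

$$(\gamma-1)^2\le\Big(\sum_iv_i^2\,E\frac{(j_i-\psi_i)^2}{\psi_i}\Big)\Big(\sum_iE[\psi_i(u_i-v_i)^2]\Big).$$

By (11), $E[(j_i-\psi_i)^2/\psi_i]=j_i^2E[1/\psi_i]-j_i\le\eta_pj_i$. So the first factor is at most $\eta_p$. Expanding the square and using (10) bounds the second factor by $3\gamma/(1+p)-2+1$. Comparison with (6) gives $\gamma\le C_p$, that is, $\Sigma\preceq C_pJ^{-1}$. The lower bound on $\Sigma$ is Lemma 1.

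## C Appendix

**Proof of Theorem 2:**

a) *The fixed point.* By (3), for $a\ge1$,

$$Q\preceq aQ'\quad\Longrightarrow\quad F(Q)\preceq a^{1-p/2}F(Q').\tag{12}$$

Thus $F$ contracts by the factor $1-p/2$ in the metric

$$\log\min\{a\ge1:\ a^{-1}Q'\preceq Q\preceq aQ'\},$$

which is complete on the positive definite matrices. Banach's theorem gives the unique fixed point $L$ and the convergence of the iterates.

For $b\ge1$ we also have

$$Q\preceq bF(Q)\ \Longrightarrow\ Q\preceq b^{2/p}L,\qquad F(Q)\preceq bQ\ \Longrightarrow\ L\preceq b^{2/p}Q.\tag{13}$$

To prove the first implication, let $a\ge1$ be minimal with $Q\preceq aL$. By (12), $Q\preceq ba^{1-p/2}L$, so $a\le ba^{1-p/2}$. The second is proved in the same way.

Lemma 2 says that $J\preceq B_pF(J)$. Hence $J\preceq B_p^{2/p}L$. Since $\Sigma^{-1}\preceq J$ by Lemma 1, it remains to show that $L\preceq32^{2/p}\Sigma^{-1}$.

b) *Scale mixtures.* Suppose that $X$ is a scale mixture, and put $\sigma_i^2=d_i^t\Sigma d_i=E[s_i^2]$. By (3),

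$$\psi_i(s)\ge\omega_i(s)\,E\min\{G^2,1\}\ge\frac{\omega_i(s)}2,\qquad\frac1{\omega_i(s)}\le\frac{1+s^2/\sigma_i^2}{\omega_i(\sigma_i)} .$$

Here we used $E\min\{G^2,1\}=1-2\phi_1(1)>1/2$. Thus $E[1/\psi_i]\le4/\omega_i(\sigma_i)$. With $u_i=d_i^tS\theta$, the Cauchy–Schwarz inequality gives

$$\omega_i(\sigma_i)\,(d_i^t\Sigma\theta)^2=\omega_i(\sigma_i)\,(E[u_i])^2\le4E[\psi_iu_i^2].$$

Sum over $i$, and use (10) with $3/(1+p)<2$. Since $\theta$ is arbitrary,

$$F(\Sigma^{-1})\preceq8\,\Sigma^{-1}.\tag{14}$$

c) *A comparable scale mixture.* Now let $X$ be any field of order $p$. Let $R>0$ be a random variable with $P(R>a)=e^{-a^2/2}$, and set

$$\tilde\omega_i(r)=\tfrac13E[\omega_i(r/R)].$$

By (3), the ratio $\omega_i(r/R)/\omega_i(r)$ lies between $\min\{1,R^2\}$ and $1+R^2$. These have means $2(1-e^{-1/2})>3/4$ and $3$. Therefore

$$\omega_i/4\le\tilde\omega_i\le\omega_i .$$

The function $\tilde\omega_i$ inherits (3). Writing $\omega_i(r)=\omega_i(\infty)+\mu_i((r,\infty))$ for a positive measure $\mu_i$, we find

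$$3\tilde\omega_i(r)=\omega_i(\infty)+\int e^{-r^2/(2a^2)}\,\mu_i(da),$$

which is completely monotone in $r^2$. The $\tilde\omega_i$ thus define a scale mixture $\tilde X$ of order $p$, with potentials $\tilde\rho_i$, covariance $\tilde\Sigma$ and map $\tilde F$. By (14),

$$F(\tilde\Sigma^{-1})\preceq4\tilde F(\tilde\Sigma^{-1})\preceq32\,\tilde\Sigma^{-1}.$$

Then (13) gives $L\preceq32^{2/p}\tilde\Sigma^{-1}$. It now suffices to prove $\Sigma\preceq\tilde\Sigma$.

d) *Comparison of covariances.* The use of the FKG inequality on the mixing weights in this step follows Sellke [11].

Each $\rho_i-\tilde\rho_i$ is even, continuous, and nondecreasing on $[0,\infty)$. So $e^{-(\rho_i-\tilde\rho_i)}$ is a mixture of indicators of symmetric intervals, possibly unbounded. The law of $X$ is therefore a mixture of laws of $\tilde X$ conditioned on symmetric convex sets $\mathcal K$. It is enough to show, for each such set, that

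$$E[(\theta^t\tilde X)^2\,\mathbf 1_{\tilde X\in\mathcal K}]\le\theta^t\tilde\Sigma\theta\;P(\tilde X\in\mathcal K).\tag{15}$$

Let $W$ and $S$ now refer to $\tilde X$, and put $q(W)=P(\tilde X\in\mathcal K\mid W)$. Anderson's theorem [22] gives two facts about a centered Gaussian vector $\zeta$. For any fixed vector $y$, the probability $P(\zeta+ry\in\mathcal K)$ is nonincreasing in $|r|$. Also, $P(\zeta\in\mathcal K)$ does not increase when the covariance increases.

By the first fact, $P(\tilde X\in\mathcal K\mid W,\ \theta^t\tilde X=r)$ is nonincreasing in $|r|$. Hence

$$E[(\theta^t\tilde X)^2\,\mathbf 1_{\tilde X\in\mathcal K}\mid W]\le\theta^tS\theta\;q(W).\tag{16}$$

By the second fact, $q$ is nondecreasing in each $W_i$. The function $\theta^tS\theta$ is nonincreasing in each $W_i$.

With respect to the product of the mixing measures, $W$ has density proportional to $(\det S)^{1/2}$. This density is log-supermodular, because

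$$\frac{\partial^2}{\partial w_i\,\partial w_k}\log\det S=(d_i^tSd_k)^2\ge0 .$$

The FKG inequality [23] states that nondecreasing functions are nonnegatively correlated under a density that is log-supermodular with respect to a product measure. It gives

$$E[\theta^tS\theta\;q(W)]\le E[\theta^tS\theta]\;E[q(W)].$$

Taking expectations in (16) now proves (15).

## D Appendix

**Proof of Corollary 1:**

The function $\|y\|_2^p$ is a constant multiple of the average of $|u^ty|^p$ over unit vectors $u$. Riemann sums give energies $U_n$ of the form (1), with power potentials, such that $|U_n-U|\le U/n$. By dominated convergence, $\Sigma_n\to\Sigma$ and $\sqrt{g_n}\to\sqrt g$ in $L^2$. With $C$ the relevant constant, Theorems 1 and 2 give

$$4\|\partial_v\sqrt{g_n}\|_{L^2}^2=v^tJ_nv\le C\,v^t\Sigma_n^{-1}v$$

for every $v$. Weak compactness and lower semicontinuity in $L^2$ give $v^tJv\le C\,v^t\Sigma^{-1}v$.

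**Proof of Theorem 3:**

The joint density is $g_X(x)\,g_Z(y-\mathbf Ax)$. Lemma 1 applies with

$$\xi=\nabla U_X(X)-\mathbf A^t\nabla U_Z(Z).$$

The two terms are independent and centered, so $H=J_X+\mathbf A^tJ_Z\mathbf A$.

From (8),

$$X-\hat X_{\rm lin}=H^{-1}(J_XX-\mathbf A^tJ_ZZ).$$

By Theorem 1 or Theorem 2, the covariance of this error satisfies

$$H^{-1}\big(J_X\Sigma_XJ_X+\mathbf A^tJ_Z\Sigma_ZJ_Z\mathbf A\big)H^{-1}\preceq C\,H^{-1}.\tag{17}$$

If the fixed points are used, put $H_L=L_X+\mathbf A^tL_Z\mathbf A$. The same computation and Theorem 2 bound the covariance by $32^{2/p}H_L^{-1}\preceq K_pH^{-1}$.

In both cases $\epsilon_\theta^2\le C\tau^2$, where $\tau^2=\theta^tH^{-1}\theta$. Parts (a) and (b) now follow from the last two bounds of Lemma 1.

The first inequality in (c) holds because the conditional mean minimizes squared error. For the second, apply Lemma 1 to the posterior density, whose information matrix is $H_Y=E[\xi\xi^t\mid Y]$. Put $v=H^{-1}\theta/\tau^2$, so that $\theta^tv=1$. Then almost surely

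$$V_\theta\ge\theta^tH_Y^{-1}\theta\ge\frac1{v^tH_Yv}.$$

Hence $E[1/V_\theta]\le v^tHv=\tau^{-2}\le C/\epsilon_\theta^2$.

**Proof of Corollary 2:**

The joint density for the adaptive scan is $g(x)\prod_k\phi_1(y_k-a_{r_k}^tx)$, where $r_k$ depends only on $y_1,\dots,y_{k-1}$. Thus

$$\xi=\nabla U(X)-\sum_ka_{r_k}Z_k .$$

Each $Z_k$ is independent of $X$ and of the earlier data, so the terms are uncorrelated and

$$H=J+\sum_rn_r\,a_ra_r^t .$$

This is also the matrix $H$ of the matching fixed scan. Apply Lemma 1 to the adaptive scan and (17) to the fixed one.

## E Appendix

**Proof of Theorem 4:**

The upper bounds follow by summing Theorem 3(a) over the coordinate vectors.

For the lower bounds, take pixels $X_0,\dots,X_n$ and put $\zeta_i=X_i-X_0$ for $1\le i\le n$. Observe $Y_i=X_i+\sigma Z_i$ for $1\le i\le n$, with standard normal $Z_i$. In both examples below, $X_0,\zeta_1,\dots,\zeta_n$ are centered and uncorrelated with a common variance $\nu$. Every linear estimator of $X_0$ therefore has mean squared error at least $\nu/(n+1)$.

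We estimate $X_i$ by $Y_i$ for $i\ge1$, and $X_0$ by a Lipschitz function $T(Y)$. For fixed $n$, as $\sigma\to0$, the total squared error tends to the mean squared error of $T$ at $\sigma=0$. It suffices to compute the latter.

a), b) Let $U(x)=|x_0|^p+\sum_i|x_i-x_0|^p$. The $\zeta_i$ are independent, with density $f$ proportional to $e^{-|r|^p}$. Take an odd $\varphi\in C_c^\infty(\mathbb R)$ with $E[\varphi'(\zeta_1)]=1$. With bars denoting sample means, set

$$T=\bar Y+\frac1n\sum_i\varphi(Y_i-\bar Y).$$

At $\sigma=0$, Taylor's theorem gives

$$T-X_0=\frac1n\sum_i\varphi(\zeta_i)+\bar\zeta\Big(1-\frac1n\sum_i\varphi'(\zeta_i)\Big)+O(\bar\zeta^{\,2}).$$

The last two terms have $L^2$ norm $O(1/n)$. So $n\,E[(T-X_0)^2]\to E[\varphi(\zeta_1)^2]$, and

$$\mathcal G(p)\ge\frac{\nu}{E[\varphi(\zeta_1)^2]} .$$

For an absolutely continuous density $f$, the supremum of $(\int\varphi'f)^2/\int\varphi^2f$ over $\varphi\in C_c^\infty$ equals $\int f'^2/f$, whether finite or infinite [24, Section 4.4]. Since our $f$ is even, replacing $\varphi$ by its odd part does not decrease this ratio. Therefore

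$$\mathcal G(p)\ge\nu\,p^2\,E|\zeta_1|^{2p-2}.$$

The right side equals $c_p$ for $p>1/2$ and is infinite for $p\le1/2$.

c) Let $\|x\|=\max\{|x_0|,\max_i|x_i-x_0|\}$. Under the density proportional to $e^{-\|x\|^p}$, the vector $(X_0,\zeta_1,\dots,\zeta_n)$ is a uniform point of $[-1,1]^{n+1}$ multiplied by an independent radius. The radius has second moment $3\nu$.

Let $T=(\max_iY_i+\min_iY_i)/2$. The midrange of $n$ independent uniform variables on $[-1,1]$ has variance $2/((n+1)(n+2))$. So at $\sigma=0$,

$$E[(T-X_0)^2]=\frac{6\nu}{(n+1)(n+2)} .$$

The supremum of the gain over $\sigma>0$ is thus at least $(n+2)/6$, which is unbounded in $n$.
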